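\documentclass[10pt, reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\E}{\mathrm{E}}
\newcommand{\PP}{\mathrm{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\dto}{\xrightarrow{d}}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{ex}[thm]{Example}
\numberwithin{equation}{section}

\begin{document}

\title[Limit laws of multivariate partial maxima]{Undecidability of the limit laws of multivariate partial maxima}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider componentwise maxima of strictly stationary sequences in $\RR_{+}^{d}$, with regularly varying norming constants and no mixing assumption. For $d\geq 3$ we prove that no algorithm decides whether a given distribution is a limit law of such maxima. The distributions used are explicit, have finitely many rational parameters and unit Fr\'echet margins, and can be taken arbitrarily close to a max-stable law. The result persists for sequences that are ergodic and jointly regularly varying, satisfy the anticlustering condition, and have partial maxima processes converging in the weak $M_{1}$ topology. For $d\geq3$ it is also undecidable whether a finite union of rational boxes carries a limit law. The case $d=2$ is left open.
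\end{abstract}

\maketitle

\section{Introduction}

Extreme value theory rests on a list of possible limits. For maxima of i.i.d.~random variables the list is due to Fisher and Tippett~\cite{FT28} and Gnedenko~\cite{Gn43}. For componentwise maxima of i.i.d.~vectors it consists of the max-stable laws, described by de Haan and Resnick~\cite{HR77}. Leadbetter~\cite{Le74}, Hsing~\cite{Hs89} and H\"usler~\cite{Hu90} showed that stationary sequences add nothing to these lists as long as a mixing condition holds.

Let $(X_{n})$ be a strictly stationary sequence in $\RR_{+}^{d}=[0,\infty)^{d}$, and put
\begin{equation}\label{e:Mn}
M_{n}(t)=\bigvee_{i=1}^{\lfloor nt\rfloor}\frac{X_{i}}{a_{n}},\qquad t\in[0,1].
\end{equation}
Krizmani\'c~\cite{Kr} proved that $M_{n}(\,\cdot\,)$ converges to an extremal process in the weak $M_{1}$ topology under three hypotheses: joint regular variation, an anticlustering condition and a mixing condition. He also showed that the standard $M_{1}$ topology is too strong, because different coordinates may reach their maxima at different times. The present paper asks what the list of limits becomes when the mixing condition is removed.

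For scalar sequences, O'Brien, Torfs and Vervaat~\cite{OTV90} identified the possible functional limits as the stationary self-similar random sup measures. Limits caused by long memory were found by Owada and Samorodnitsky~\cite{OS15} and Lacaux and Samorodnitsky~\cite{LS16}, and Herrmann et al.~\cite{HHN24} studied dependent maxima through the diagonals of copulas. For a single sequence of rare events, Kupsa and Lacroix~\cite{KL05} determined all limit laws of hitting times, and their answer is a simple concavity condition. One might hope for a similar test for the limit laws of $M_{n}(1)$.

We show that for $d\geq3$ there is no effective test at all. In Theorem~\ref{t:main} we construct an explicit family of distributions on $\RR_{+}^{3}$, each given by finitely many rational numbers. No algorithm can tell which of them are limits of $M_{n}(1)$ for some stationary sequence and some $(a_{n})$ regularly varying with index one. The distributions have unit Fr\'echet margins, so the difficulty lies in the copula. They can be taken within any prescribed total variation distance of the completely dependent max-stable law. Those which are limits are attained by ergodic sequences that satisfy the first two hypotheses of~\cite{Kr} and whose partial maxima processes converge in the weak $M_{1}$ topology.

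The closest earlier results known to us concern random fields. Goldstein et al.~\cite{GKLS17} and Wang and Navascu\'es~\cite{WN18} used Wang tiles to obtain undecidability in problems about the local marginals of stationary fields on $\ZZ^{2}$. For a sequence, extendibility of a marginal on an interval is a matter of linear equations. In our problem time is one-dimensional, and the length of the block provides a second dimension. Three coordinates that peak at different times can be forced to draw a tiling of the hyperbolic plane, and the existence of such tilings is undecidable by a theorem of Kari~\cite{Ka07}.

This settles a question about supports. To treat a single distribution we have to write down the law of the maxima without knowing the tiling, or whether there is one. For this we adapt the randomized tableaux used in zero-knowledge proofs by Kilian~\cite{Ki88} and Dwork et al.~\cite{DFKNS93}. Mastel and Slofstra~\cite{MS24} used the same device for quantum correlations.

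Section~\ref{s:prelim} contains the definitions. In Section~\ref{s:limits} we represent limit laws by invariant random fields and deal with functional convergence. In Section~\ref{s:dyadic} we show that a restriction on the support of the maxima forces a tiling, and in Section~\ref{s:hide} we construct tilings with known local statistics. The main theorem is proved in Section~\ref{s:main}. Section~\ref{s:ex} gives two examples.

\section{Preliminaries}\label{s:prelim}

\subsection{Limit laws and regular sequences}

Maxima and inequalities of vectors are taken componentwise, and $\|\cdot\|$ is the max-norm. We use the same letter for a law and its distribution function.

A probability measure $G$ on $\RR_{+}^{d}$ is a \emph{limit law} if $M_{n}(1)\dto G$ for some strictly stationary sequence in $\RR_{+}^{d}$ and some sequence $(a_{n})$ that is regularly varying with index $1$. The set of limit laws is denoted by $\cG_{d}$. Other positive indices reduce to this one by taking powers. The usual norming $n\PP(\|X_{1}\|>a_{n})\to1$ is regularly varying whenever the tail of $\|X_{1}\|$ is. Some restriction on $(a_{n})$ is needed, since $X_{n}\equiv X_{1}$ and $a_{n}\equiv1$ would give every law.

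A sequence is jointly regularly varying if all vectors $(X_{1},\ldots,X_{k})$ are regularly varying. The weak $M_{1}$ topology on $D([0,1],\RR_{+}^{d})$ is the product of the $M_{1}$ topologies of the coordinates. We call a strictly stationary sequence \emph{regular} if it has the following four properties.
\begin{enumerate}
\item It is a factor of an i.i.d.~sequence, and hence ergodic.
\item It is jointly regularly varying with index $1$, and $n\PP(\|X_{1}\|>n)$ has a limit in $(0,\infty)$.
\item Whenever $u\to\infty$ and $r/u\to0$,
\begin{equation}\label{e:AC}
\PP\Big(\|X_{0}\|>u,\ \max_{1\leq|i|\leq r}\|X_{i}\|>u\Big)=o(1/u).
\end{equation}
\item With $a_{n}=n$, the processes (\ref{e:Mn}) converge in distribution in the weak $M_{1}$ topology.
\end{enumerate}
The limit law of a regular sequence always refers to $a_{n}=n$, which by (2) agrees with the norming in~\cite{Kr} up to a constant factor. Property (3) implies the anticlustering Condition 2.2 of~\cite{Kr} for all block lengths $r_{n}=o(n)$.

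\subsection{Tilings of the binary grid}

The \emph{binary grid} has nodes $(k,j)\in\ZZ^{2}$, where the row number $k$ increases downwards. Edges join $(k,j)$ to its right neighbour $(k,j+1)$ and to its left and right children $(k+1,2j)$ and $(k+1,2j+1)$. Put
$$\TT_{n}=\{(k,j):0\leq k\leq n,\ 0\leq j<2^{k}\}.$$
A \emph{rule} $\cR$ consists of a finite set $T$ of tiles and three relations $H,V_{0},V_{1}\subseteq T^{2}$. A \emph{tiling} of a set of nodes is a map $\tau$ from that set to $T$ such that
$$(\tau(k,j),\tau(k,j+1))\in H,\qquad(\tau(k,j),\tau(k+1,2j+b))\in V_{b}\quad(b=0,1)$$
whenever both nodes belong to the set. The rule is \emph{solvable} if every $\TT_{n}$ has a tiling. Every finite part of the grid has a copy in some $\TT_{n}$, so by compactness this holds if and only if the whole grid has a tiling.

\begin{thm}[Kari~\cite{Ka07}; see also Theorem 1 in~\cite{ABM18}]\label{t:kari}
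No algorithm decides whether a given rule is solvable.
\end{thm}

A rule is \emph{signed} if every tile has a sign $\sigma(\tau)=\pm1$, tiles related by $H$ are distinct and have equal signs, and tiles related by $V_{0}$ or $V_{1}$ have opposite signs.

\subsection{A family of explicit distributions}

For $i=0,1$ and $u>0$ let
$$f_{i}(u)=\frac{(1+i-|u-3-i|)_{+}}{2u\log2}.$$
The function $f_{i}$ is supported on $[2,4+2i]$. The integrals of $f_{0}$ and $f_{1}$ are $5-3\log_{2}3$ and $3\log_{2}3-4$, and they add up to one.

Let $A\subset\RR_{+}^{3}$ be a finite set of rational vectors. For $i=0,1$ and integers $m>i$ let $\pi_{i,m}$ be rational probability vectors on $A^{3}$. Assume that $\pi_{i,m+K}=\pi_{i,m}$ for $m\geq m_{0}$, with given integers $K$ and $m_{0}$. These finitely many rational numbers define the \emph{dyadic law}
\begin{equation}\label{e:dyadic}
G=\sum_{i=0}^{1}\sum_{m>i}2^{i-m}\sum_{v\in A^{3}}\pi_{i,m}(v)\int\delta_{(v_{1}+2^{i}v_{2}+2^{m}v_{3})/u}\,f_{i}(u)\,du.
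\end{equation}
If its three margins equal the same law $G^{1}$, we put
\begin{equation}\label{e:Geps}
G_{\epsilon}(x)=e^{-1/\min x}+\epsilon\big(G(x)-G^{1}(\min x)\big),\qquad x\in(0,\infty)^{3},
\end{equation}
where $\min x$ is the smallest coordinate of $x$. In the cases we use, $G_{\epsilon}$ will be a distribution function. It has unit Fr\'echet margins $\Phi(y)=e^{-1/y}$, and it lies within total variation distance $\epsilon$ of the max-stable law $e^{-1/\min x}$.

A \emph{rational box} is a product of closed intervals with rational endpoints, which may be unbounded to the right. Throughout, $U$ is uniform on $(0,1)$ and independent of everything else. We write $\Lambda_{a}$ for the law of $1/(UL)$ when $\log L$ is uniform on $[\log a,\log2a]$.

\section{Limit laws and functional convergence}\label{s:limits}

We use an elementary version of the sup measures of~\cite{OTV90}. A \emph{field} is a map $w$ from the intervals $(s,t]$ with rational endpoints to $[0,\infty]^{d}$ such that $w(r,t]=w(r,s]\vee w(s,t]$ for $r<s<t$. Fields form a compact metrizable space under pointwise convergence. A random field $W$ is \emph{invariant} if $I\mapsto W(\rho I+\beta)/\rho$ has the same law as $W$ for all rational $\rho>0$ and $\beta$.

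\begin{lem}\label{l:fields}
For a probability measure $G$ on $\RR_{+}^{d}$ the following are equivalent.
\begin{enumerate}
\item[(a)] $G\in\cG_{d}$.
\item[(b)] There are random fields $W_{n}$ with $W_{n}(I)/|I|\dto G$ for every $I$.
\item[(c)] There is an invariant random field $W$ such that $W(0,1]$ has law $G$.
\end{enumerate}
In that case $Z_{i}=W(i-1,i]$, $i\in\ZZ$, is stationary and
\begin{equation}\label{e:exact}
n^{-1}(Z_{1}\vee\dots\vee Z_{n})\ \textrm{has law}\ G\ \textrm{for every}\ n.
\end{equation}
The set $\cG_{d}$ is convex.
\end{lem}

\begin{proof}
If (a) holds, then $W_{n}(I)=a_{n}^{-1}\bigvee_{i\in nI}X_{i}$ satisfies (b), by stationarity and the regular variation of $(a_{n})$.

Assume (b), and consider the laws of random fields under which $W(I)/|I|$ has law $G$ for every $I$. They form a compact convex set. It is nonempty, since it contains every limit point of the laws of the $W_{n}$, and rational translations and dilations preserve it. By the Markov--Kakutani theorem its subset of translation invariant laws is nonempty. Dilations preserve this compact convex subset, and a second application of the theorem gives (c).

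Statement (c) gives (\ref{e:exact}), and hence (a) with $a_{n}=n$. Convexity is clear from (c).
\end{proof}

For $G\in\cG_{d}$ put $\psi(t)=G(\{x:\|x\|>1/t\})$ and $\psi(0)=0$. By (\ref{e:exact}), for $u>0$ and integers $r\geq0$,
\begin{equation}\label{e:psi}
\psi\Big(\frac{r+1}{u}\Big)-\psi\Big(\frac{r}{u}\Big)=\PP\Big(\|Z_{0}\|>u,\ \max_{1\leq i\leq r}\|Z_{i}\|\leq u\Big),
\end{equation}
and the same holds with $Z_{-i}$ in place of $Z_{i}$. The right side is nonincreasing in $r$. So $\psi$ is concave on the nonnegative rationals and, being monotone, on $[0,\infty)$. Let $\theta(G)=\psi'(0+)\in[0,\infty]$.

\begin{thm}\label{t:regular}
Every $G\in\cG_{d}$ with $0<\theta(G)<\infty$ is the limit law of a regular sequence.
\end{thm}

\begin{proof}
We first check properties (2)--(4) for $(Z_{i})$. By concavity, (\ref{e:psi}) is asymptotic to $\theta(G)/u$ when $u\to\infty$ and $r/u\to0$. Comparing with $r=0$ gives (\ref{e:AC}). The concavity argument also applies to $\max_{k}Z_{i}^{k}/x^{k}$, so $u\PP(Z_{0}\not\leq ux)$ has a finite positive limit for every $x\in(0,\infty)^{d}$. Hence $Z_{0}$ is regularly varying with index $1$ (\cite{Re07}, Section 6.1). By (\ref{e:AC}) distinct $Z_{i}$ are asymptotically independent, so the sequence is jointly regularly varying.

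The partial maxima process of $(Z_{i})$ has the law of $t\mapsto W(0,\lfloor nt\rfloor/n]$. The map $t\mapsto W(0,t]$ is monotone and its law depends continuously on $t$. So it is a.s.~continuous at every rational $t>0$, and it tends to $0$ as $t\downarrow0$. Thus a.s.
$$W(0,\lfloor nt\rfloor/n]\to\widetilde{M}(t):=\inf_{t'>t}W(0,t']$$
for all rational $t\in[0,1]$. For monotone real functions, convergence on a dense set containing $0$ and $1$ implies $M_{1}$ convergence (\cite{Wh02}, Corollary 12.5.1). This gives (4), and $\widetilde{M}(1)$ has law $G$.

To obtain (1) we use independent copies of $(Z_{i})$ at different heights. Choose $1\leq u_{1}<u_{2}<\dots$ with $u_{j+1}/u_{j}\to\infty$ and $\psi(u_{j}/u_{j+1})\leq2^{-j}$. For each layer $j\geq1$, mark every integer independently with probability $2^{-j}/u_{j+2}$. At each mark start a new independent copy of $(Z_{i})$, and draw a new threshold whose logarithm is uniform on $[\log u_{j},\log u_{j+1}]$. Let $Z_{i}^{(j)}$ and $h_{i}^{(j)}$ be the current value and threshold at time $i$, and put
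$$X_{i}=\bigvee_{j\geq1}Z_{i}^{(j)}\,1\big\{h_{i}^{(j)}<\|Z_{i}^{(j)}\|\leq h_{i}^{(j+1)}\big\}.$$
By the Borel--Cantelli lemma only finitely many terms are nonzero. The sequence $(X_{i})$ is a factor of an i.i.d.~sequence.

Condition on all marks and thresholds, and let $u$ be large. The events that the $j$th term of $X_{0}$ is not below $ux$ are then independent, and their probabilities add up to $\PP(Z_{0}\not\leq ux)$. Hence $\PP(X_{0}\not\leq ux)\sim\PP(Z_{0}\not\leq ux)$. Two exceedances come either from the same copy or from independent copies. So the left side of (\ref{e:AC}) exceeds the corresponding probability for $(Z_{i})$ by at most $2r\PP(\|Z_{0}\|>u)^{2}=o(1/u)$. This gives (2) and (3).

Finally let $u_{j}\leq n<u_{j+1}$. With probability $1-O(2^{-j})$, no layer $j'\geq j-1$ has a mark in $[1,n]$ and no layer $j'\geq j+2$ contributes on $[1,n]$. Define $J\in\{j-1,j\}$ by $h_{1}^{(J)}\leq n<h_{1}^{(J+1)}$. As $n\to\infty$, we have $h_{1}^{(J)}/n\to0$ and $h_{1}^{(J+1)}/n\to\infty$ in probability. The maxima over $[1,n]$ in layers $j-1$, $j$ and $j+1$ are $O_{\PP}(n)$. Therefore, with probability tending to one,
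$$\max_{1\leq i\leq n}\|X_{i}-Z_{i}^{(J)}\|\leq h_{1}^{(J)}=o_{\PP}(n).$$
Given the marks and thresholds, $(Z_{i}^{(J)})_{1\leq i\leq n}$ has the law of $(Z_{i})_{1\leq i\leq n}$ if layer $J$ has no mark in $[1,n]$. So (4) holds for $(X_{i})$, with the same limit $\widetilde{M}$.
\end{proof}

\section{Maxima that force a tiling}\label{s:dyadic}

From now on the coordinates of $\RR^{3}$ are called \emph{colours}. They are indexed by $c\in\ZZ/3\ZZ$, with unit vectors $e_{c}$.

\subsection{Dyadic configurations}\label{ss:config}

Give the node $(k,j)$ the position $(2j+1)2^{-k}$ and the colour $(-1)^{k+1}(2j+1)$. Since $2\equiv-1$ modulo $3$, every nonzero point $l2^{-k}$ has colour $(-1)^{k+1}l$. If a node in row $k$ has colour $c$, then its right neighbour and its right child have colour $c+(-1)^{k}$, and its left child has colour $c-(-1)^{k}$.

Suppose that every node has a weight $\lambda\in[3/4,1]$. Call $\lambda e_{c}$ its \emph{label}, and place the vector $2^{-k}\lambda e_{c}$ at its position. Let $w(I)$ be the maximum of the vectors placed in $I$.

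Let $I$ be an interval with nondyadic endpoints that does not contain $0$. Take the largest $s=2^{-k}$ such that $I$ contains at least three multiples of $s$. There are then three, four or five of them, and at most two are even multiples. Since the colours are cyclic, the three coordinates of $w(I)$ are attained at consecutive points $(l-1)s,ls,(l+1)s$. There are two cases.
\begin{itemize}
\item \emph{Type $(0,m)$.} Here $l$ is an odd multiple of $2^{m}$ with $m\geq1$. The outer points are neighbours in row $k$. Let $v_{1},v_{2}$ be their labels, from left to right, and $v_{3}$ the remaining label.
\item \emph{Type $(1,m)$.} Here $l$ is odd. One outer point is the parent of the middle point, and the other is an odd multiple of $2^{m}s$ with $m\geq2$. Let $v_{1}$, $v_{2}$, $v_{3}$ be the labels of the middle point, its parent and the remaining point.
\end{itemize}
An interval selects a given triple of type $(i,m)$ exactly when it contains the triple and extends beyond it by less than $(1+i)s$ on each side. In that case
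\begin{equation}\label{e:window}
w(I)/|I|=(v_{1}+2^{i}v_{2}+2^{m}v_{3})/u,\qquad u=|I|/s.
\end{equation}

Let $K$ be even and $Q$ a power of two. The \emph{address} of $(k,j)$ is $(k\bmod K,\ j\bmod Q)$. Suppose that for every set $E$ of at most three nodes we have a rational probability law $\pi_{E}$ on the maps from $E$ to a fixed finite set. We call the family $(\pi_{E})$ \emph{periodic} if the following hold.
\begin{enumerate}
\item[(P1)] $\pi_{E}$ does not change when $E$ is moved by $(k,j)\mapsto(k+K,j)$ or by $(k,j)\mapsto(k,j+2^{k-k_{0}}Q)$, where $k_{0}$ is the top row of $E$.
\item[(P2)] If $\xi\in E$ is at least $2K$ rows above the rest of $E$, then $\pi_{E}=\pi_{\{\xi\}}\otimes\pi_{E\setminus\{\xi\}}$.
\item[(P3)] The marginal of $\pi_{E}$ at any $\xi\in E$ is $\pi_{\{\xi\}}$.
\end{enumerate}
We do not assume that the $\pi_{E}$ are the marginals of one law on the whole grid.

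Given a periodic family of laws of rational weights in $[3/4,1]$, define $\pi_{i,m}$ as the law of $(v_{1},v_{2},v_{3})$, averaged over the triples of type $(i,m)$ whose top node $(k,j)$ satisfies $0\leq k<K$ and $0\leq j<3Q$.

\begin{lem}\label{l:law}
These $\pi_{i,m}$ define a dyadic law $G$, with $m_{0}=2K+2+\log_{2}Q$. Its three margins coincide, and are a finite mixture of laws $\Lambda_{a}$ with $a\in[3,4]$. If the $\pi_{E}$ are the marginals of a random assignment of weights to the whole grid, then $G\in\cG_{3}$.
\end{lem}

\begin{proof}
In a triple of type $(i,m)$ with top node $(k,j)$, the other two nodes have the form $(k+m',2^{m'-1}(2j+1)-b)$ with $m'\in\{m-1,m\}$ and $b\in\{0,1\}$. For $m\geq m_{0}$ their addresses and colours do not change when $m$ is replaced by $m+K$. By (P1) and (P2), $\pi_{i,m+K}=\pi_{i,m}$.

Suppose that the random assignment exists. Put $W_{n}(I)=w(\rho I+\beta)/\rho$, where $\log_{2}\rho$ is uniform on $[0,K]$ and $\beta$ is uniform on $[0,n]$, all independent. Fix $I$, $\rho$ and $s=2^{-k}$, and let $u=\rho|I|/s$. The values of $\beta$ that select a given triple of type $(i,m)$ and spacing $s$ fill a set of length $s(1+i-|u-3-i|)_{+}$. Such triples have density $2^{i-m}/(2s)$ on the line. So, as $n\to\infty$, one of them is selected with limiting probability
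$$2^{i-m}(1+i-|u-3-i|)_{+}/2,$$
and it is equidistributed over a period. When $\rho$ varies and $k$ runs through a residue class modulo $K$, the variable $u$ covers $(0,\infty)$ once, with measure $du/(Ku\log2)$. The resulting masses add up to one. By (\ref{e:window}), $W_{n}(I)/|I|\dto G$, and Lemma~\ref{l:fields} gives $G\in\cG_{3}$.

By (P3), the margins of $G$ do not change if we replace each $\pi_{E}$ by the product of its one-node marginals. We may therefore compute them from $W_{n}$, with independent weights. A node of colour $c$ in row $k$ gives the $c$th coordinate of $w(I)$ exactly when $I$ contains it and extends less than $3s$ on each side. These nodes have density $1/(6s)$, and their values of $j$ are equidistributed modulo $Q$. As above, each margin is thus the law of $\lambda/u$. Here $\lambda$ has the one-node law averaged over all addresses, and $u$ is independent of $\lambda$ with density $(3-|u-3|)_{+}/(6u\log2)$. This is the density of $UL$ when $\log L$ is uniform on $[\log3,\log6]$. So the margin is the corresponding mixture of the laws $\Lambda_{3/\lambda}$.
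\end{proof}

\subsection{Rigidity}\label{ss:rigid}

Let $\delta\in(0,1/4)$ be a rational absolute constant, small enough for the proofs below. Given a signed rule $\cR$, choose rational weights $\lambda_{\tau}\in[1-\delta,1]$ and an integer $N\geq1/\delta$ such that
\begin{equation}\label{e:sidon}
\begin{gathered}
\textrm{the numbers}\ \log(\lambda_{\tau}/\lambda_{\tau'}),\ \tau\neq\tau',\ \textrm{are more than}\ 20/N\\
\textrm{away from each other and from}\ 0.
\end{gathered}
\end{equation}
Such a choice can be found by search. Write $[\tau,c]=\lambda_{\tau}e_{c}$. The \emph{$0$-admissible} pairs are
$$\big([\tau,c],\,[\tau',c+\sigma(\tau)]\big),\qquad(\tau,\tau')\in H,$$
and the \emph{$1$-admissible} pairs are
$$\big([\tau',c+(2b-1)\sigma(\tau)],\,[\tau,c]\big),\qquad(\tau,\tau')\in V_{b},\quad b=0,1.$$
An \emph{ideal vector} of type $(i,m)$, $m>i$, is a vector $y=(v_{1}+2^{i}v_{2}+2^{m}v_{3})/u$, where $(v_{1},v_{2})$ is $i$-admissible, $v_{3}$ is any label of the third colour and $u\in[2,4+2i]$.

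For each ideal vector with $m\leq3$ and $u\in N^{-1}\ZZ$, form the box
$$\prod_{c}\big[(1-1/N)y^{c},(1+1/N)y^{c}\big].$$
If $m=3$, remove the upper bound in the colour of $v_{3}$. Let $S(\cR)$ be the union of these finitely many rational boxes. It contains all ideal vectors. By (\ref{e:sidon}), each of its points has three distinct coordinates.

A \emph{window} is a finite interval $J$ of integers, and $|J|$ is its cardinality.

\begin{thm}\label{t:rigid}
Let $\cR$ be a signed rule. Suppose there is a sequence $(x_{p})_{p\in\ZZ}$ in $\RR_{+}^{3}$ such that
$$|J|^{-1}\bigvee_{p\in J}x_{p}\in S(\cR)$$
for every window with $|J|\geq8$. Then $\cR$ is solvable.
\end{thm}

\begin{proof}
We write $\alpha\lesssim\beta$ for $\alpha\leq(1+C\delta)\beta$ with an absolute constant $C$, and $\alpha\approx\beta$ if both $\alpha\lesssim\beta$ and $\beta\lesssim\alpha$. All lengths and heights considered will be so large that rounding to integers is absorbed in this notation.

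Let $\mu_{1}(J)\leq\mu_{2}(J)\leq\mu_{3}(J)$ be the coordinates of $\bigvee_{p\in J}x_{p}$ in increasing order. The definition of $S(\cR)$ gives
\begin{gather}
|J|/6\lesssim\mu_{1}\lesssim|J|/2,\label{e:F1}\\
\mu_{2}\approx\mu_{1}\quad\textrm{or}\quad\mu_{2}\approx2\mu_{1},\label{e:F2}\\
\mu_{3}\gtrsim2\mu_{2},\qquad\mu_{3}\gtrsim|J|/2.\label{e:F3}
\end{gather}
In particular $\mu_{2}\lesssim|J|$. For large $h$ it follows that
\begin{equation}\label{e:F4}
x_{p}^{c}\geq h,\quad x_{p'}^{c'}\geq h,\quad c\neq c'\qquad\Longrightarrow\qquad|p-p'|\gtrsim h.
\end{equation}

\emph{Step 1: nearby windows have the same scale.} Let $J\subseteq J'$ have a common endpoint and $|J'|\leq8|J|/7$. A coordinate of the maximum that increases from $J$ to $J'$ takes a value $\gtrsim|J|/6$ in $J'\setminus J$. By (\ref{e:F4}), at most one coordinate does so. Hence one of $\mu_{1}(J),\mu_{2}(J)$ equals one of $\mu_{1}(J'),\mu_{2}(J')$. By (\ref{e:F2}), $\mu_{1}(J')\approx2^{k}\mu_{1}(J)$ for an integer $k$.

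Call a pair $(p,s)$, with $s$ large, \emph{tuned} if $s$ is an integer power of two times $\mu_{1}(J)$ or $\mu_{2}(J)$, for some window $J\subseteq[p-50s,p+50s]$ with $|J|\geq s$. Any window of this kind can be enlarged to the whole interval in a bounded number of the above steps. So, for a tuned pair, every such window has $\mu_{1}/s$ within a factor $1\pm C\delta$ of a power of two.

\emph{Step 2: a tuned pair gives a lattice.} With this constant $C$, say that $p'\in[p-50s,p+50s]$ is a \emph{mark} of colour $c$ if $x_{p'}^{c}\geq(1-C\delta)s$. By (\ref{e:F1}), for a suitable absolute $C'$, a window in this interval of length at least $(3+C'\delta)s$ has $\mu_{1}>(1+C\delta)s/2$. By Step 1 it then contains marks of all three colours. By (\ref{e:F4}), marks of different colours are $\gtrsim s$ apart.

Group the marks into maximal runs of one colour, called \emph{clusters}, and consider those within $30s$ of $p$. If three consecutive clusters missed a colour, there would be a window of length $\gtrsim4s$ without a mark of that colour. So the colours are cyclic. Successive clusters of the same colour are $\lesssim3s$ apart, and between them lie two clusters and three spaces of length $\gtrsim s$. Hence all spaces have length $\approx s$ and all clusters have diameter $O(\delta s)$.

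The \emph{height} of a cluster of colour $c$ is the largest value of $x^{c}$ on it. The smallest window containing three consecutive clusters has length $\approx2s$, and its maximum consists of their three heights. By (\ref{e:F1})--(\ref{e:F3}), every cluster is either \emph{low}, with height $\approx s$, or \emph{high}, with height $\gtrsim2s$. Moreover any three consecutive clusters include a low one.

Successive clusters of the same colour cannot both be low. Otherwise a window of length $\approx9s$ would have $\mu_{1}\lesssim s$, against (\ref{e:F1}). This excludes two adjacent high clusters, because their outer neighbours would be low and of the same colour. It also excludes two adjacent low clusters, because the clusters three places further on would be adjacent and high. Thus low and high clusters alternate within $10s$ of $p$.

\emph{Step 3: the binary grid appears.} Call $p$ a \emph{peak} of colour $c$ and height $h=x_{p}^{c}$ if $h$ is large and $p$ is the leftmost point of $[p-2h,p+2h]$ at which $x^{c}$ is maximal. By (\ref{e:F4}) and the definition, two peaks of height $\approx h$ within distance $h/2$ coincide.

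In Step 2, the leftmost highest point of a low cluster is a peak. Since $(p,\mu_{1}(J))$ is tuned for every long window $J$ and every $p\in J$, there are arbitrarily high peaks.

Let $p$ be a peak of colour $c$ and height $h$. By (\ref{e:F3}), $h$ is one of the two smaller coordinates of the maximum over $[p-2h,p+2h]$. So both $(p,h/2)$ and $(p,h)$ are tuned.

At scale $s=h/2$ the cluster of $p$ is high. Number the clusters at this scale by $j$, with $p$ in cluster $0$. Cluster $j$ lies within $O(\delta h)$ of $p+jh/2$ and has colour $c+j\eta$, where $\eta=\eta(p)=\pm1$. Let $D_{0}p$ and $D_{1}p$ be the peaks of the low clusters $-1$ and $1$. Their heights are $\approx h/2$.

At scale $s=h$ the cluster of $p$ is low. The next low cluster to the right gives a peak $Rp$ of height $\approx h$ near $p+2h$. It lies in cluster $4$ of scale $h/2$. The colours of these peaks are therefore
\begin{equation}\label{e:colours}
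c(Rp)=c+\eta,\qquad c(D_{b}p)=c+(2b-1)\eta.
\end{equation}
Comparing positions and heights, we get $RD_{0}p=D_{1}p$ and $RD_{1}p=D_{0}Rp$. The last peak lies in cluster $3$. By (\ref{e:colours}), $\eta(D_{b}p)\equiv2\eta\equiv-\eta$ modulo $3$ for $b=0,1$.

Fix $n\geq1$. Attach a sufficiently high peak to the root of $\TT_{n}$, and use $D_{0}$ and $D_{1}$ to attach peaks to the other nodes. By the two identities, $R$ takes the peak of a node to the peak of its right neighbour. We identify nodes with their peaks. In row $k$ we have $\eta=(-1)^{k}\eta_{0}$.

\emph{Step 4: reading the tiles.} For a node $\xi$ of height $h$ in row $k$, put $\ell(\xi)=\log(2^{k}h)$. Each edge of $\TT_{n}$ is seen by a window, in the following sense.

At scale $h/2$, consider the smallest window containing clusters $0,1,2$ around $\xi$, or the one containing $-2,-1,0$. By (\ref{e:F3}), the two smaller coordinates of its maximum are the heights of a child of $\xi$ and of $\xi$ itself. So its normalized maximum lies in a box with $i=1$. At scale $h$, take the three clusters from $\xi$ to $R\xi$. The two smaller coordinates are now the heights of $\xi$ and $R\xi$, and the box has $i=0$.

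For every edge $\{\xi,\zeta\}$ the box thus provides distinct tiles $\tau,\tau'$ with
\begin{equation}\label{e:read}
|\ell(\xi)-\ell(\zeta)-\log(\lambda_{\tau}/\lambda_{\tau'})|\leq3/N.
\end{equation}
By (\ref{e:sidon}), no other pair of tiles, equal or distinct, satisfies (\ref{e:read}), even with $9/N$ on the right. We say that the edge \emph{assigns} $\tau$ to $\xi$ and $\tau'$ to $\zeta$.

We claim that all edges at a node assign it the same tile. The window of clusters $-1,0,1$ around $\xi$ shows the heights of $\xi$ and its two children, and its box has type $(0,1)$. Such a box bounds all three coordinates from both sides. So it gives tiles for the three nodes that satisfy (\ref{e:read}) on both downward edges at $\xi$, and these edges agree at $\xi$.

If $\xi$ has a parent, the parent is the highest point of cluster $2$ or $-2$. One of the windows above then shows the heights of a child of $\xi$, of $\xi$ and of its parent, in proportion $\approx1:2:4$. Its box has type $(1,2)$. In the same way, the upward edge agrees at $\xi$ with a downward edge. Hence the vertical edges assign a single tile $\tau(\xi)$ to each node.

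Put $e(\xi)=\ell(\xi)-\log\lambda_{\tau(\xi)}$. It changes by at most $3/N$ along a vertical edge. Suppose the same is true along the horizontal edges of row $k$, and let $\{\xi,\zeta\}$ be a horizontal edge of row $k+1$. The parents of $\xi$ and $\zeta$ are equal or adjacent, so $|e(\xi)-e(\zeta)|\leq9/N$. The edge therefore assigns $\tau(\xi)$ and $\tau(\zeta)$, and (\ref{e:read}) improves the bound to $3/N$. The claim follows by induction.

So the labels $[\tau(\xi),c(\xi)]$ of a child and its parent form a $1$-admissible pair. Those of two neighbours form a $0$-admissible pair in one order or the other. The signs of the tiles alternate between rows, and so either $\sigma(\tau(\xi))=\eta(\xi)$ for all $\xi$ or $\sigma(\tau(\xi))=-\eta(\xi)$ for all $\xi$. In the first case (\ref{e:colours}) shows that $\tau$ is a tiling of $\TT_{n}$. In the second case its mirror image $(k,j)\mapsto\tau(k,2^{k}-1-j)$ is a tiling. Since $n$ was arbitrary, $\cR$ is solvable.
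\end{proof}

\section{Tilings with known local statistics}\label{s:hide}

The law in Lemma~\ref{l:law} depends on the frequencies of triples of tiles. We now modify a rule so that these frequencies can be computed without solving it. The proof uses the theorem of Maurer and Rhodes~\cite{MR65}: if $\Gamma$ is a finite nonabelian simple group, every function $\Gamma^{r}\to\Gamma$ is given by a \emph{word}, that is, by a product in which each factor is a variable or a constant. The equations (\ref{e:tableau}) below are the randomized tableau of~\cite{Ki88,DFKNS93}.

\begin{lem}\label{l:hide}
From a rule $\cR$ one can compute a signed rule $\cR'$, integers $K$ and $Q$, and a periodic family $(\pi_{E})$ with the following properties.
\begin{enumerate}
\item[(i)] Each $\pi_{E}$ is carried by $\cR'$-tilings of $E$ with sign $(-1)^{k}$ in row $k$.
\item[(ii)] If $\cR'$ is solvable, so is $\cR$.
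\item[(iii)] If $\cR$ is solvable, there is a random $\cR'$-tiling of the grid with marginals $\pi_{E}$.
\end{enumerate}
\end{lem}

\begin{proof}
\emph{Step 1: words.} Put $q=28$ and $K=2q$. Encode the $\cR$-tilings of $\TT_{K}$ injectively by elements of a sufficiently large simple nonabelian alternating group $\Gamma$. For $0\leq b<2^{K}$, call three elements of $\Gamma$ \emph{$b$-compatible} if they encode tilings $t,t',t''$ such that
$$(t'(r,2^{r}-1),t(r,0))\in H\quad(0\leq r\leq K),\qquad t(0,0)=t''(K,b).$$
Write each of the three elements as a product of $q$ variables. By the Maurer--Rhodes theorem there is a word $\omega_{b}$ in these $3q$ variables that equals $1$ exactly when the three products are $b$-compatible. It can be found by search. After padding with the constant $1$, all these words have the same length $n\geq q$. Let $B>n$ be a power of two, and put $Q=4^{K}B$.

\emph{Step 2: equations.} The \emph{block} $(\kappa,p)$ consists of the nodes
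$$(\kappa K+r,j),\qquad0\leq r<K,\quad2^{r}Bp\leq j<2^{r}B(p+1).$$
Its rows are numbered by $r$, and its column $i$ consists of the nodes with $j=2^{r}(Bp+i)$. Its left and right neighbours are $(\kappa,p\mp1)$. It is the parent of the blocks $(\kappa+1,2^{K}p+b)$, $0\leq b<2^{K}$. The address of a node determines its place in its block, and also $p\bmod2^{K}$.

Every block has the following variables with values in $\Gamma$:
\begin{itemize}
\item \emph{shares} $z_{0},\ldots,z_{q-1}$;
\item \emph{entries} $g_{l,i}$, for $0\leq l<q$ and $1\leq i\leq n$;
\item \emph{masks} $y_{l,i}$, for $1\leq l\leq q$ and $1\leq i<n$.
\end{itemize}
We also set $g_{q,i}=y_{l,0}=y_{l,n}=1$. With $b=p\bmod2^{K}$, substitute into $\omega_{b}$ the shares of the block, of its left neighbour and of its parent. The equations of the block say that $g_{0,i}$ equals the $i$th factor of this word, and that
\begin{equation}\label{e:tableau}
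g_{l,i}=y_{l,i-1}^{-1}\,g_{l-1,i}\,y_{l,i},\qquad1\leq l\leq q,\quad1\leq i\leq n.
\end{equation}
Then $g_{l,1}\cdots g_{l,n}$ does not depend on $l$, so the equations force $\omega_{b}=1$. Conversely, suppose that $\omega_{b}=1$ and that the masks satisfy
\begin{equation}\label{e:masks}
y_{1,i}\cdots y_{q,i}=(g_{0,1}\cdots g_{0,i})^{-1},\qquad1\leq i<n.
\end{equation}
Then the recursion (\ref{e:tableau}) ends with $g_{q,i}=1$, and so it defines a solution.

\emph{Step 3: the new rule.} To each variable of a block we attach a connected set of nodes, its \emph{wire}.
\begin{itemize}
\item The wire of $z_{e}$ contains row $e$ of the block, of its right neighbour and of all its children. It also contains the path of $K$ steps through left children that starts in row $e$ and column $e$ of the block.
\item The wire of $g_{0,i}$ is column $i$ in rows $0,\ldots,q$. For $l\geq1$, the wire of $g_{l,i}$ is column $i$ in rows $q+l-1$ and $q+l$.
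\item The wire of $y_{l,i}$ is row $q+l-1$ from column $i$ to column $i+1$.
\end{itemize}
A node \emph{carries} the variables whose wires contain it. It carries at most three shares through rows, at most two through descending paths, and at most four other variables. Thus any three nodes together carry at most $27<q$ variables.

For each equation, some node carries all its variables. For (\ref{e:tableau}) this is the node in row $q+l-1$ and column $i$. For the equation of $g_{0,i}$ it is the node of column $i$ in the row of the relevant share, or in row $0$ if the factor is a constant. We attach the equation to that node.

A tile of $\cR'$ is an address, together with values of the variables carried at that address that satisfy the equation attached there, if any. Its sign is $(-1)^{k}$. Two tiles may be adjacent if their addresses are related as in the grid and they agree on their common variables. Here a variable is named relative to the node, as belonging to its own block, to the left neighbour or to the parent. The addresses determine which variables are carried and which are common, so this is a finite signed rule.

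To prove (ii), take an $\cR'$-tiling of the grid and restrict it to the descendants of one node. Move it to the descendants of a node whose true address is the one written on the root tile. All tiles now show their true addresses. Choose a block such that its parent and both neighbours of its parent lie in the tiled region. Every variable in the equations of this block and its descendants then has its whole wire in the region, and so it has a well defined value. The equations hold. Hence the products of the shares encode compatible tilings of $\TT_{K}$, and these fit together to an $\cR$-tiling of every $\TT_{n'}$.

\emph{Step 4: the laws $\pi_{E}$.} Let $E$ have at most three nodes. For each block, let $l^{*}\in\{1,\ldots,q\}$ be the least index such that $E$ carries none of its masks $y_{l^{*},i}$. It exists because $27<q$. Let all shares, and all masks with $l\neq l^{*}$, be independent and uniform on $\Gamma$. For $l<l^{*}$ compute $g_{l,i}$ from the $i$th factor of the word, using (\ref{e:tableau}) forwards. For $l\geq l^{*}$ compute it from $g_{q,i}=1$, using (\ref{e:tableau}) backwards. Let $\pi_{E}$ be the law of the variables carried by $E$, together with the true addresses. It is rational and computable.

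Only the equations (\ref{e:tableau}) with $l=l^{*}$ can fail. None of them is attached to a node of $E$, since such a node would carry a mask $y_{l^{*},i}$. This gives (i).

The motions in (P1) preserve addresses, and they map the blocks involved to blocks in the same relative position. In (P2) the two parts depend on variables of disjoint sets of blocks. For (P3), the choice of $l^{*}$ can affect the variables of a single node only if that node holds an equation (\ref{e:tableau}) with $1<l<q$. If $l<l^{*}$, then $g_{l-1,i}$ is uniform and independent of the shares and masks at the node. If $l>l^{*}$, the same is true of $g_{l,i}$. Both cases give the uniform law on the solutions of this equation, independent of the shares. So the family is periodic.

\emph{Step 5: proof of (iii).} Let $\tau$ be an $\cR$-tiling of the grid. Independently for each block $(\kappa,p)$, choose the shares uniformly, subject to their product encoding
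$$(r,j)\mapsto\tau(\kappa K+r,2^{r}p+j),\qquad(r,j)\in\TT_{K}.$$
Then all the words equal $1$. Given the shares, choose the masks uniformly subject to (\ref{e:masks}), independently for each block and each $i$. Define the entries by the equations. This gives a random $\cR'$-tiling.

If $q$ group elements are uniform subject to a prescribed product, any $q-1$ of them are independent and uniform. So, for a fixed $E$, the masks with $l\neq l^{*}$ are independent and uniform, and independent of the shares. The variables carried by $E$ are obtained from these masks and from the shares by the formulas of Step 4. Each of them involves at most one share. The at most $27$ shares involved are again independent and uniform. Hence the restriction of the tiling to $E$ has law $\pi_{E}$.
\end{proof}

\section{Undecidability of the class of limit laws}\label{s:main}

To obtain Fr\'echet margins we need to remove a small multiple of $\Lambda_{a}$ from $\Phi$ and still have a limit law. The next lemma is the tool for this. Its proof is a separation argument in the manner of Strassen~\cite{St65}. A related duality is used in stochastic bin packing, see Rhee~\cite{Rh88}.

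\begin{lem}\label{l:split}
Let $L$ be a random variable in $(0,\infty)$. Suppose that $t\mapsto\E[g(tL)/(tL)]$ is nonincreasing for every Lipschitz subadditive $g\colon\RR_{+}\to\RR_{+}$ with $g(0)=0$. Then the law of $1/(UL)$ belongs to $\cG_{1}$.
\end{lem}

\begin{proof}
Fix $\rho>1$. Let $\mathcal{P}$ be the compact set of sequences $p_{1}\geq p_{2}\geq\dots\geq0$ with $\sum p_{i}\leq1$. Since $p_{i}\leq1/i$, the probability measure
$$\nu_{\ell,p}=\sum_{i}p_{i}\delta_{p_{i}\ell}+\Big(1-\sum_{i}p_{i}\Big)\delta_{0}$$
on $[0,\infty]$ depends continuously on $(\ell,p)\in(0,\infty)\times\mathcal{P}$. The couplings of $L$ with a random $p\in\mathcal{P}$ form a compact convex set, and so do the measures $\E\nu_{L,p}$.

We claim that the law of $L/\rho$ is one of these measures. If not, there is a continuous $f$ on $[0,\infty]$ with $\E f(L/\rho)<\inf\E\nu_{L,p}(f)$. We may take $f$ nonnegative, smooth and eventually constant. Put
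$$g(\ell)=\inf\sum_{i}p_{i}\ell f(p_{i}\ell),$$
with the infimum over all finite probability vectors. Then $g$ is nonnegative, Lipschitz and subadditive, and $g(\ell)\leq\ell f(\ell)$. Rational vectors suffice in the infimum, so a nearly optimal vector can be chosen measurably. This gives the contradiction
$$\inf\E\nu_{L,p}(f)\leq\E\frac{g(L)}{L}\leq\E\frac{g(L/\rho)}{L/\rho}\leq\E f(L/\rho).$$

For the coupling so obtained, $\sum p_{i}=1$ a.s., because $L>0$. The conditional law of $p$ given $L$ is thus a way of cutting an interval at random into pieces, laid from left to right. If the length of the interval is distributed as $L$, then the piece containing a uniform point has length distributed as $L/\rho$.

Start with the lattice $\rho^{n}L(\ZZ+U)$ and give its points height $\rho^{n}$. Cut its gaps in this way, rescaled by $\rho^{n}$ and identically in all periods. Give the new endpoints height $\rho^{n-1}$, and continue down to height $\rho^{-n}$. Let $W(I)$ be the largest height in $I$, or $0$ if $I$ contains no point. For $|k|\leq n$, a fixed time lies uniformly in a gap between points of height at least $\rho^{k}$, and the length of this gap is distributed as $\rho^{k}L$. Hence
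$$\PP(W(I)<\rho^{k})=\PP\big(|I|/(UL)<\rho^{k}\big).$$
Let $\rho\downarrow1$ and $\rho^{n}\to\infty$, and apply Lemma~\ref{l:fields}.
\end{proof}

\begin{lem}\label{l:frechet}
If $a\in[3,4]$ and $0<\epsilon\leq10^{-4}$, then $(\Phi-\epsilon\Lambda_{a})/(1-\epsilon)\in\cG_{1}$.
\end{lem}

\begin{proof}
Both $\Phi$ and $\Lambda_{a}$ are laws of $1/(UL)$. The density of $L$ is $\ell e^{-\ell}$ in the first case and $1_{[a,2a]}(\ell)/(\ell\log2)$ in the second. The first density dominates $\epsilon$ times the second, so the measure in question is also the law of some $1/(UL)$.

Take $g$ as in Lemma~\ref{l:split}, and put $\Delta(x,y)=g(x)+g(y)-g(x+y)\geq0$. Let $F(t)$ and $F_{a}(t)$ be $\E[g(tL)/(tL)]$ under the two densities. Then
$$F(t)=\frac{1}{t^{2}}\int_{0}^{\infty}g(x)e^{-x/t}\,dx,\qquad F_{a}(t)=\frac{1}{\log2}\int_{at}^{2at}\frac{g(x)}{x^{2}}\,dx,$$
and so
$$-F'(1)=\iint_{\RR_{+}^{2}}\Delta(x,y)e^{-x-y}\,dx\,dy,\qquad-F_{a}'(1)=\frac{\Delta(a,a)}{2a\log2}.$$
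For $u,v,w\in[0,1]$, subadditivity gives
\begin{align*}
\Delta(a,a)&\leq g(u)+g(a-u)+g(v)+g(a-v)+g(w)-g(2a+w)\\
&=\Delta(w,u)+\Delta(w+u,a-u)+\Delta(w+a,v)+\Delta(w+a+v,a-v).
\end{align*}
Average over the unit cube. Each of the four pairs of arguments has density at most $1$ and sum at most $9$. Hence $\Delta(a,a)\leq-4e^{9}F'(1)$. Since $2a\log2>4$ and $e^{9}<10^{4}$, we get $(F-\epsilon F_{a})'(1)\leq0$. Replacing $g$ by $g(t\,\cdot)$ gives the same inequality at every $t>0$, and Lemma~\ref{l:split} applies.
\end{proof}

\begin{thm}\label{t:main}
Fix a rational $\epsilon\in(0,10^{-4}]$. There is an algorithm that computes from every rule $\cR$ a dyadic law $G$ with equal margins and a finite union $S\subset\RR_{+}^{3}$ of rational boxes, such that $G_{\epsilon}$ in (\ref{e:Geps}) is a distribution function with unit Fr\'echet margins and the following are equivalent.
\begin{enumerate}
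\item[(a)] $\cR$ is solvable.
\item[(b)] $G$ is a limit law.
\item[(c)] $G_{\epsilon}$ is a limit law.
\item[(d)] $G_{\epsilon}$ is the limit law of a regular sequence.
\item[(e)] Some limit law is carried by $S$.
\end{enumerate}
Consequently no algorithm decides (b), (c) or (d) from the rational parameters of $G$, or (e) from the list of boxes. The same holds in every dimension $d>3$, for the laws obtained by repeating the last coordinate and for the sets $S\times\RR_{+}^{d-3}$.
\end{thm}

\begin{proof}
Compute $\cR'$ and $(\pi_{E})$ by Lemma~\ref{l:hide}. Choose weights for $\cR'$ as in Subsection~\ref{ss:rigid}, and let $S=S(\cR')$. Replace tiles by their weights, and let $G$ be the dyadic law of Lemma~\ref{l:law}. By Lemma~\ref{l:hide}(i) and the colours computed in Subsection~\ref{ss:config}, $G$ is carried by ideal vectors. Hence $G(S)=1$, whether or not $\cR$ is solvable.

By Lemmas~\ref{l:law} and~\ref{l:frechet} and convexity,
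$$\Psi=(\Phi-\epsilon G^{1})/(1-\epsilon)\in\cG_{1}.$$
Its image $\overline{\Psi}$ under $y\mapsto(y,y,y)$ belongs to $\cG_{3}$, and
$$G_{\epsilon}=\epsilon G+(1-\epsilon)\overline{\Psi}.$$
So $G_{\epsilon}$ is a distribution function with margins $\Phi$.

Statement (a) implies (b), by Lemma~\ref{l:hide}(iii) and Lemma~\ref{l:law}. Statement (b) implies (e), and by convexity it implies (c). If (c) holds, the Fr\'echet margins give $1\leq\theta(G_{\epsilon})\leq3$, and Theorem~\ref{t:regular} gives (d). Clearly (d) implies (c).

Assume (e), and take the sequence $(Z_{i})$ of Lemma~\ref{l:fields} for a limit law carried by $S$. By (\ref{e:exact}), almost every realization satisfies the hypothesis of Theorem~\ref{t:rigid}. So $\cR'$ is solvable, and Lemma~\ref{l:hide}(ii) gives (a).

Finally assume (c), and take $(Z_{i})$ for $G_{\epsilon}$. Call a window $J$ \emph{good} if $|J|^{-1}\bigvee_{i\in J}Z_{i}\in S$. Every window is good with probability $\epsilon$. Almost surely, every window that is not good has its maximum on the diagonal.

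Let $J'=J\cup\{i\}$ be a good window, where $J$ is a window with $|J|\geq8$ and $i\notin J$. We claim that $J$ is good. If it is not, its maximum is diagonal. Then $Z_{i}$ is not diagonal, so $Z_{i}\in S$ and two of its coordinates are at most $1+1/N$. But all coordinates of the maximum over $J'$ are at least $\frac{9}{6}(1-\delta)^{2}>1+1/N$. So in these two colours the maxima over $J$ and $J'$ agree, and the maximum over $J'$ has two equal coordinates. No point of $S$ has this property, and the claim follows.

The events that $[-n,n]$ is good therefore decrease for $n\geq4$, up to null sets, and their intersection has probability $\epsilon>0$. On it, every window of length at least $8$ is good. Theorem~\ref{t:rigid} and Lemma~\ref{l:hide}(ii) again give (a).

The undecidability now follows from Theorem~\ref{t:kari}. For $d>3$ it is enough to note that repeating or deleting coordinates takes limit laws to limit laws, and that Theorem~\ref{t:regular} holds in every dimension.
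\end{proof}

\begin{rem}
For $d=1$ the analogue of (e) is decidable: a finite union of closed intervals carries a limit law if and only if it contains $0$ or a half-line. Indeed, by the concavity of $\psi$, a limit law other than $\delta_{0}$ has unbounded support. Conversely, $\Lambda_{a}$ is carried by $[1/(2a),\infty)$, and it is a limit law for every $a>0$, by Lemma~\ref{l:split} and the formula for $F_{a}'$.

Our construction needs three coordinates because two of them must pass information across a time at which the third is very large. We do not know whether the corresponding problems are decidable for $d=2$. We also stress that Theorem~\ref{t:main} concerns exact membership in $\cG_{d}$. It does not exclude approximating this set.
\end{rem}

\section{Examples}\label{s:ex}

\begin{ex} (Negatively dependent maxima).
Give every node weight $1$. Lemma~\ref{l:law} then yields the limit law (\ref{e:dyadic}) in which every $\pi_{i,m}$ is uniform on the six orderings of the three unit vectors. Its margins are $\Lambda_{3}$, so by Theorem~\ref{t:regular} it is the limit law of a regular sequence. If $Y$ has this law, its second largest coordinate is at most $1$. Thus, for $x\geq1$,
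$$\PP(Y^{1}>x,\ Y^{2}>x)=0,\qquad\PP(Y^{1}>x)=\PP(Y^{2}>x)=\frac{1}{6x\log2}.$$
For an extremal process at a fixed time, the probability of a joint exceedance is at least the product of the marginal probabilities. So the weak $M_{1}$ limit of this sequence is not an extremal process. In particular, the mixing condition in~\cite{Kr} cannot be replaced by the assumption that the sequence is a factor of an i.i.d.~sequence.
\end{ex}

\begin{ex} (A limit law that cannot be proved to be one).
Assume that ZFC is consistent. An unsolvable rule fails on some $\TT_{n}$, and this can be checked in finitely many steps. If ZFC proved the solvability of every solvable rule, we could decide solvability by searching at the same time for a proof and for such an $n$. By Theorem~\ref{t:kari} there is therefore a solvable rule whose solvability ZFC does not prove. For this rule, $G_{\epsilon}$ is an explicit trivariate distribution with unit Fr\'echet margins, and it is the limit law of a regular sequence. Since the proof of Theorem~\ref{t:main} can be carried out in ZFC, there is no proof in ZFC that $G_{\epsilon}$ is a limit law.
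\end{ex}

\begin{thebibliography}{99}

\bibitem{ABM18}
Aubrun, N., Barbieri, S. and Moutot, E., The domino problem is undecidable on surface groups, arXiv:1811.08420 (2018).

\bibitem{DFKNS93}
Dwork, C., Feige, U., Kilian, J., Naor, M. and Safra, M., Low communication 2-prover zero-knowledge proofs for NP, in: {\em Advances in Cryptology, CRYPTO '92}, Lecture Notes in Comput. Sci. {\bf 740}, Springer, 1993, 215--227.

\bibitem{FT28}
Fisher, R. A. and Tippett, L. H. C., Limiting forms of the frequency distribution of the largest or smallest member of a sample, {\em Proc. Cambridge Philos. Soc.} {\bf 24} (1928), 180--190.

\bibitem{Gn43}
Gnedenko, B., Sur la distribution limite du terme maximum d'une s\'erie al\'eatoire, {\em Ann. of Math.} {\bf 44} (1943), 423--453.

\bibitem{GKLS17}
Goldstein, S., Kuna, T., Lebowitz, J. L. and Speer, E. R., Translation invariant extensions of finite volume measures, {\em J. Stat. Phys.} {\bf 166} (2017), 765--782.

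\bibitem{HR77}
de Haan, L. and Resnick, S. I., Limit theory for multivariate sample extremes, {\em Z. Wahrsch. Verw. Gebiete} {\bf 40} (1977), 317--337.

\bibitem{HHN24}
Herrmann, K., Hofert, M. and Ne\v{s}lehov\'a, J. G., Limiting behavior of maxima under dependence, arXiv:2405.02833 (2024).

\bibitem{Hs89}
Hsing, T., Extreme value theory for multivariate stationary sequences, {\em J. Multivariate Anal.} {\bf 29} (1989), 274--291.

\bibitem{Hu90}
H\"usler, J., Multivariate extreme values in stationary random sequences, {\em Stochastic Process. Appl.} {\bf 35} (1990), 99--108.

\bibitem{Ka07}
Kari, J., The tiling problem revisited, in: {\em Machines, Computations, and Universality}, Lecture Notes in Comput. Sci. {\bf 4664}, Springer, 2007, 72--79.

\bibitem{Ki88}
Kilian, J., Founding cryptography on oblivious transfer, in: {\em Proc. 20th ACM Symposium on Theory of Computing}, 1988, 20--31.

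\bibitem{Kr}
Krizmani\'c, D., Weak convergence of multivariate partial maxima processes, arXiv:1607.03788 (2016).

\bibitem{KL05}
Kupsa, M. and Lacroix, Y., Asymptotics for hitting times, {\em Ann. Probab.} {\bf 33} (2005), 610--619.

\bibitem{LS16}
Lacaux, C. and Samorodnitsky, G., Time-changed extremal process as a random sup measure, {\em Bernoulli} {\bf 22} (2016), 1979--2000.

\bibitem{MS24}
Mastel, K. and Slofstra, W., Two prover perfect zero knowledge for MIP*, in: {\em Proc. 56th ACM Symposium on Theory of Computing}, 2024.

\bibitem{MR65}
Maurer, W. D. and Rhodes, J. L., A property of finite simple non-abelian groups, {\em Proc. Amer. Math. Soc.} {\bf 16} (1965), 552--554.

\bibitem{OTV90}
O'Brien, G. L., Torfs, P. J. J. F. and Vervaat, W., Stationary self-similar extremal processes, {\em Probab. Theory Related Fields} {\bf 87} (1990), 97--119.

\bibitem{OS15}
Owada, T. and Samorodnitsky, G., Maxima of long memory stationary symmetric $\alpha$-stable processes, and self-similar processes with stationary max-increments, {\em Bernoulli} {\bf 21} (2015), 1575--1599.

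\bibitem{Le74}
Leadbetter, M. R., On extreme values in stationary sequences, {\em Z. Wahrsch. Verw. Gebiete} {\bf 28} (1974), 289--303.

\bibitem{Re07}
Resnick, S. I., {\em Heavy-Tail Phenomena: Probabilistic and Statistical Modeling}, Springer, New York, 2007.

\bibitem{Rh88}
Rhee, W. T., Optimal bin packing with items of random sizes, {\em Math. Oper. Res.} {\bf 13} (1988), 140--151.

\bibitem{St65}
Strassen, V., The existence of probability measures with given marginals, {\em Ann. Math. Statist.} {\bf 36} (1965), 423--439.

\bibitem{WN18}
Wang, Z. and Navascu\'es, M., Two-dimensional translation-invariant probability distributions: approximations, characterizations and no-go theorems, {\em Proc. R. Soc. A} {\bf 474} (2018), 20170822.

\bibitem{Wh02}
Whitt, W., {\em Stochastic-Process Limits}, Springer, New York, 2002.

\end{thebibliography}

\end{document}
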